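# When Does a Learned Policy Need a Union Bound? Safety Margins and the Lagrangian–Cost Covariance in Constrained MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the safety margin needed when a policy for a constrained Markov decision process (CMDP) is learned and certified on the same data. Uniform margins pay for the size of the state space, while margins of a few standard errors ignore selection. We show that the price of selection is governed by the correlation between the next-state Lagrangian value and the next-state cost value. In a tabular CMDP, the Bernstein bonus at each state–action pair can be multiplied by the *negative part* of this correlation. What remains is a fixed-policy margin for each step and a lower-order term. At a Lagrangian-optimal policy, the correlation changes sign at the variance-minimizing multiplier. We construct CMDPs with positive reward–cost covariance in which the limiting violation probability of the standard-error rule jumps from zero to one exactly there. Even on the favorable side, order $\sqrt H$ standard errors can be necessary. The main tool is an inequality for products of e-values with data-dependent weights, together with an exact characterization of the selection rules that satisfy it.

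## 1 Introduction

We study offline learning in CMDPs. The learner maximizes estimated reward while keeping estimated cost, plus a margin, within a budget. A small margin risks returning an unsafe policy. A large one wastes the budget or rejects every candidate.

Anonymous (2026) illustrates the two available kinds of margin. That paper derives the joint efficiency bound $\Sigma^*$ for reward and cost and attains it with its Constrained Doubly Robust (CDR) estimator. Its learning theorem uses a uniform margin, which would reject every policy in its Experiment 9. The experiment therefore uses a normal quantile times each policy's own standard error, without a union bound, and observes almost no violations. We ask when a margin of this second kind survives optimization over *all* policies.

The answer depends on a sign. The learner moves toward state–action pairs whose estimated Lagrangian value is too high. If the transitions that raise the Lagrangian also raise the cost, it moves toward pairs whose cost is overestimated, and selection is harmless. The relevant covariance is thus $\Sigma_{01}-\lambda\Sigma_{11}$. It vanishes at $\lambda^\dagger=\Sigma_{01}/\Sigma_{11}$, which appears in Anonymous (2026) as the multiplier minimizing the variance of the Lagrangian.

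This reasoning suggests only the sign of a mean. A certificate needs a tail bound, and dynamic programming can make each occupancy weight depend discontinuously on all the data. We make three contributions.

1. We prove that products of suitably ordered e-values remain valid when their weights are chosen by linear optimization over an arbitrary set. The rules with this property are exactly the $P_0$-functions (Theorem 1).
2. We deduce a finite-sample margin that charges for selection only where the Lagrangian–cost correlation is negative (Theorem 2). It has an empirical version and transfers asymptotically to CDR (Corollaries 5 and 6).
3. We show that both leading terms are needed. The threshold $\lambda^\dagger$ is sharp (Theorem 3), and standard errors must be added across steps instead of combined in quadrature (Theorem 4).

**Related work.** Vaswani et al. (2022) obtain the minimax sample complexity of strictly feasible learning, and Lu (2026) extends it to factored models. With $N$ samples per pair, their margins scale as $N^{-1/2}$. The instance-dependent Bernstein bounds of offline RL (Yin & Wang, 2021; Li et al., 2024) sum one confidence radius per pair. The leading terms of our margin can be smaller by a factor of order $\sqrt S$, where $S$ is the number of states.

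Selection bias in optimization is known as the optimizer's curse (Smith & Winkler, 2006). Gupta et al. (2021) correct it for approximately Gaussian objectives, with tail bounds for weakly coupled problems. Andrews et al. (2024) adjust Gaussian inference for the selection of a winner, and Thind et al. (2026) calibrate margins on returned decisions. Shin et al. (2019) use monotonicity to sign the bias of bandit sample means. We bound the tail of the *uncorrected* cost estimate under arbitrary coupling.

$P_0$-functions are due to Moré & Rheinboldt (1973). Our disjointness argument is related to the univalence theorem of Gale & Nikaidô (1965), to unique sink orientations (Szabó & Welzl, 2001), and to monotone shifts of Gaussian measures (Üstünel & Zakai, 2000). We apply it to the betting factors of Waudby-Smith & Ramdas (2024).

## 2 Setup and Notation

### 2.1 Constrained Markov Decision Process

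The horizon is $H$. Each step has at most $S$ states, and each state has at most $A$ actions. The initial distribution, the reward $r$ and the costs $c_1,\dots,c_J$ are known, and all signals lie in $[0,1]$. A *cell* $e=(h,s,a)$ has next-state law $P_e$ and occupancy $d_e^\pi$. We write $v^\pi,c_j^\pi$ for values and $V_h^{\pi,r},V_h^{\pi,c_j}$ for value functions. The letter $C$ denotes absolute constants.

For $J=1$, let $(\Sigma_{jk,e}(\pi))_{j,k\in\{0,1\}}$ be the covariance matrix of $(V^{\pi,r}_{h+1},V^{\pi,c}_{h+1})$ under $P_e$. For behavior policy $\pi_0$, the bound of Anonymous (2026), without its initial-state term, is

$$\Sigma^*_{jk}(\pi)=\sum_e \frac{(d_e^\pi)^2}{d_e^{\pi_0}}\,\Sigma_{jk,e}(\pi). \tag{1}$$

### 2.2 Data and Learner

Each cell with $h<H$ is either known or *sampled*. A sampled cell supplies a fixed number $N_e\in[1,n]$ of draws from $P_e$, and all draws are independent. Sums over $e$ below run over sampled cells. Hats denote quantities in the empirical model.

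A log of $n$ trajectories supplies such data through quotas. Give each cell an infinite i.i.d. list of successors, which the trajectories read in order. If the $N_e$ are chosen independently of the log, the first $N_e$ entries have the required law, and they are observed whenever all quotas are met.

Fix a finite set $\Lambda\subset\mathbb R_+^J$. For $\lambda\in\Lambda$, backward induction on the empirical model with signal $r-\sum_j\lambda_jc_j$ returns a policy $\hat\pi_\lambda$ and value functions $\hat V_h^\lambda$. Ties are broken by a fixed order on actions. The learner outputs any data-dependent mixture of these policies. Mixing Lagrangian best responses over a finite net is the scheme of Vaswani et al. (2022).

### 2.3 The Lagrangian–Cost Correlation

Fix $\lambda$ and a cost $c=c_j$, and write $\hat\pi=\hat\pi_\lambda$ and $\hat d_e=\hat d_e^{\hat\pi}$. For a cell at step $h$, define

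$$\sigma_e^2=\operatorname{Var}_{P_e}\big(V_{h+1}^{\hat\pi,c}\big),\qquad \rho_e=\operatorname{Corr}_{P_e}\big(\hat V_{h+1}^\lambda,V_{h+1}^{\hat\pi,c}\big),\qquad \rho_e^-=\max(-\rho_e,0),$$

with $\rho_e=0$ if either variance vanishes. The standard errors are

$$\mathrm{se}_h^2=\sum_{e\text{ at step }h}\frac{\hat d_e^2\sigma_e^2}{N_e},\qquad \mathrm{se}^2=\sum_h\mathrm{se}_h^2 .$$

When $N_e\approx nd_e^{\pi_0}$, the quantity $n\,\mathrm{se}^2$ approximates $\Sigma_{11}^*(\hat\pi)$.

Two further quantities enter only the remainder. The first is $\omega=\max_{\pi,e}\hat d_e^\pi/N_e$, so that $n\omega$ is the largest empirical marginal density ratio. The second is the least $\kappa\ge1$ such that

$$|\hat V^\lambda_{h+1}-P_e\hat V^\lambda_{h+1}|\le\kappa\,\operatorname{sd}_{P_e}(\hat V^\lambda_{h+1})$$

on the support of $P_e$, for all $\lambda\in\Lambda$ and all sampled cells. If every positive transition probability is at least $p_{\min}$, then $\kappa\le p_{\min}^{-1/2}$.

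## 3 Products of E-Values After Selection

Let $X_1,\dots,X_m$ be independent and finitely valued, and let $Y_e$ be a real function of $X_e$. A *rule* is a map $D$ from the support of $Y=(Y_1,\dots,Y_m)$ to $[0,T]^m$.

**Definition 1.** A rule is a *$P_0$-function* if, whenever $y\ne y'$, some coordinate $e$ satisfies $y_e\ne y_e'$ and $(D_e(y)-D_e(y'))(y_e-y'_e)\ge0$.

Suppose $D(y)$ maximizes $\phi(d)+\langle d,y\rangle$ over a fixed set, for any function $\phi$. Adding the optimality inequalities at $y$ and $y'$ gives $\langle D(y)-D(y'),y-y'\rangle\ge0$, so $D$ is a $P_0$-function. It remains one after each coordinate is multiplied by a positive constant.

**Theorem 1 (Selection inequality; proof in Appendix A).** *Let $\Gamma\ge0$, and let $f_e(t,X_e)\ge0$ have mean one for each $t\in[0,T]$. Suppose that, for every $e$ and every real $x$,*

$$t\longmapsto \mathbb E\big[f_e(t,X_e)\mathbf 1\{Y_e\ge x\}\big]-\Gamma t\quad\text{is nonincreasing.} \tag{2}$$

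*(a) If $D$ is a $P_0$-function, then*

$$\mathbb E\prod_{e=1}^m f_e\big(D_e(Y),X_e\big)\le(1+\Gamma T)^m .$$

*(b) If $D$ is not a $P_0$-function, there are factors satisfying the hypotheses with $\Gamma=0$ for which this expectation is at least $2$.*

For example, let $Z_e$ be any nonincreasing function of $Y_e$. The factors $e^{tZ_e}/\mathbb Ee^{tZ_e}$ satisfy (2) with $\Gamma=0$. Chernoff's method therefore bounds the upper tail of $\sum_eD_e(Y)Z_e$ with no term for the number of possible weight vectors.

## 4 A Margin Governed by the Sign

To adapt to the unknown standard errors, fix for each step a grid $\mathcal G_h$ of at most $K$ positive numbers. Let $\overline{\mathrm{se}}_h$ be $\mathrm{se}_h$ rounded up to this grid, or $\infty$ if that is impossible. For $\delta\in(0,1)$, put

$$\ell=\log\frac{2K|\Lambda|JH}{\delta},\qquad \iota=\log\frac{4|\Lambda|JHSA}{\delta},\qquad \bar\iota=\iota+\log(KSn).$$

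**Theorem 2 (Correlation-weighted margin; proof in Appendix B).** *With probability at least $1-\delta$, for every $\lambda\in\Lambda$ and every cost $c=c_j$,*

$$c^{\hat\pi}-\hat c^{\hat\pi}\le
\underbrace{\sqrt{2\ell}\sum_{h<H}\overline{\mathrm{se}}_h}_{\text{evaluation}}
+\underbrace{\sum_e\hat d_e\,\rho_e^-\sigma_e\sqrt{\frac{2\iota}{N_e}}}_{\text{selection}}
+C\kappa H^2SA\,\omega\,\bar\iota . \tag{3}$$

**Reading (3).** The evaluation term is a Gaussian Chernoff margin for each step, and $\ell$ involves neither $S$ nor $A$. The selection term is the usual Bernstein bound with cell $e$ discounted by $\rho_e^-$. Under bounded density ratios, the remainder is $O(n^{-1}\log n)$.

The Bernstein bound uses the $\ell_1$ norm of the numbers $\hat d_e\sigma_e/\sqrt{N_e}$ at each step, whereas $\mathrm{se}_h$ is their $\ell_2$ norm. When these numbers are equal on $S$ cells and the correlations are nonnegative, the saving is a factor of order $\sqrt S$.

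**When the selection term vanishes.** At a policy greedy for the true optimal Lagrangian value $V^\lambda$, we have $V^\lambda=V^{\pi,r}-\lambda V^{\pi,c}$ for $J=1$. Hence

$$\operatorname{Cov}_{P_e}(V_{h+1}^\lambda,V_{h+1}^{\pi,c})=\Sigma_{01,e}-\lambda\Sigma_{11,e}. \tag{4}$$

The population form of $\rho_e\ge0$ is therefore $\lambda\le\lambda_e^\dagger:=\Sigma_{01,e}/\Sigma_{11,e}$.

The sign can also be structural. Suppose each cell leads either to one continuation state or to an absorbing exit with zero signals, as when a user leaves a service. Suppose also that every state has an action with zero signals that exits surely. Then $\hat V^\lambda$ and $V^{\hat\pi,c}$ are nonnegative and vanish at the exit. So $\rho_e\ge0$ for every multiplier and every dataset.

## 5 Sharpness of the Two Terms

### 5.1 The Threshold at $\lambda^\dagger$

Fix $A\ge2$ and $\rho\in[-1,1]$. Consider a CMDP with $H=3$, budget $1$, and a uniform initial state among $S$ states.

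- At step 1, action 1 has $(r,c)=(\frac12,1)$ and all other actions have $(0,0)$. The state is known to stay unchanged.
- At step 2 the signals are zero. Every cell leads to a uniform state $(x,x')\in\{\pm1\}^2$ and is sampled $N$ times.
- At step 3, $c=\frac12+\frac14\big(\rho x+\sqrt{1-\rho^2}\,x'\big)$ and $r=\frac12c+\frac1{16}(1+x)$.

Every policy has $v^\pi=c^\pi/2+1/16$, and $c^\pi$ ranges over $[\frac12,\frac32]$. The constraint therefore binds, with multiplier $\lambda^*=\frac12$. Every sampled cell has

$$\Sigma_{11,e}=\tfrac1{16},\qquad \Sigma_{01,e}=\tfrac1{32}+\tfrac{\rho}{64}>0,\qquad \lambda^\dagger=\tfrac12+\tfrac\rho4 .$$

Let $M_A>0$ be the expected maximum of $A$ independent standard normal variables.

**Theorem 3 (Zero–one law for feasibility; proof in Appendix C).** *Let $S,N\to\infty$. Let $\epsilon^\pi\ge0$ be any data-dependent margins with $\sup_\pi\epsilon^\pi=o_p(N^{-1/2})$. If $\check\pi$ maximizes $\hat v^\pi$ over all policies with $\hat c^\pi+\epsilon^\pi\le1$, then*

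$$\sqrt N\,(c^{\check\pi}-1)\xrightarrow{p}(\lambda^*-\lambda^\dagger)M_A .$$

*Thus the violation probability tends to zero if $\lambda^*<\lambda^\dagger$ and to one if $\lambda^*>\lambda^\dagger$. At $\hat\pi=\hat\pi_{\lambda^*}$, the quantity $\sqrt N(c^{\hat\pi}-\hat c^{\hat\pi})$ has the same limit.*

Every policy's estimated standard error is at most $(8SN)^{-1/2}$. The theorem therefore covers all margins of $o(\sqrt S)$ standard errors. In particular, a positive $\Sigma^*_{01}$ at every policy does not make the per-policy rule safe.

For $\rho<0$, the cost is underestimated by about $\rho^-M_A/(4\sqrt N)$. The selection term in (3) equals $\rho^-\sqrt{2\iota}/(4\sqrt N)$, so its linear dependence on $\rho^-$ is the right one.

### 5.2 Standard Errors Add Across Steps

By Cauchy–Schwarz, $\sum_h\mathrm{se}_h\le\sqrt H\,\mathrm{se}$. A fixed policy needs only order $\mathrm{se}$, but a learned policy can need the full sum.

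**Theorem 4 (Necessity of $\sqrt H$; proof in Appendix D).** *For all sufficiently large $H\equiv1\pmod 3$ and every odd $N$, there is a CMDP with $S=5$, $A=2$ and $N_e\equiv N$ such that, at $\lambda=0$, every dataset has all $\rho_e\ge0$, and*

$$\mathbb P\Big(c^{\hat\pi}-\hat c^{\hat\pi}\ge\tfrac12\sum_h\mathrm{se}_h\ge\tfrac18\sqrt H\,\mathrm{se}>0\Big)\ge\tfrac13 .$$

## 6 Application: Certifying a Policy on Its Training Data

Let $\hat\sigma_e$, $\hat\rho_e$ and $\widehat{\mathrm{se}}_h$ be computed entirely in the empirical model. Put $N=\min_eN_e$ and $K=\lceil\log_2n\rceil+1$. For each cost $c=c_j$, define

$$U_j(\lambda)=\hat c^{\hat\pi}+2\sqrt{2\ell}\sum_h\widehat{\mathrm{se}}_h+\sum_e\hat d_e\hat\rho_e^-\hat\sigma_e\sqrt{\frac{2\iota}{N_e}}+\frac{CH^2\bar\iota}{\sqrt{p_{\min}}}\Big(SA\omega+\frac HN\Big).$$

**Corollary 5 (Empirical certificate; proof in Appendix E).** *Suppose $Np_{\min}\ge12\bar\iota$. For a sufficiently large absolute $C$, with probability at least $1-2\delta$ we have $c_j^{\hat\pi_\lambda}\le U_j(\lambda)$ for all $\lambda$ and $j$. On this event, any mixture whose weights satisfy $\sum_\lambda\alpha_\lambda U_j(\lambda)\le b_j$ for all $j$ meets the budgets $b_j$.*

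No sign assumption is made here, since the certificate estimates the signs. The next result removes the quotas and applies to efficient estimators computed from a full log.

**Corollary 6 (Efficient estimators; proof in Appendix F).** *Fix $\lambda\ge0$ and a CMDP with $J=1$, a single initial state, and $d_e^{\pi_0}>0$ at every cell. Assume:*

1. *$\operatorname{Var}_{P_e}(V^\lambda_{h+1})>0$ at every cell with $h<H$, and the Lagrangian-optimal actions at step $H$ are unique.*
2. *$\Sigma_{01,e}(\pi)\ge\lambda\Sigma_{11,e}(\pi)$ for all $e$ and all deterministic policies greedy for $V^\lambda$.*

*Let $\bar\Sigma_h$ be the largest step-$h$ contribution to $\Sigma^*_{11}(\pi)$ among these policies. For each deterministic $\pi$, let $(\tilde v^\pi,\tilde c^\pi)$ be asymptotically linear with the efficient influence function. If $\tilde\pi$ maximizes $\tilde v^\pi-\lambda\tilde c^\pi$ over all deterministic policies, then for every $\varepsilon>0$,*

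$$\liminf_{n\to\infty}\mathbb P\Big(\sqrt n\,(c^{\tilde\pi}-\tilde c^{\tilde\pi})\le\sqrt{2\log(2H/\delta)}\sum_h\bar\Sigma_h^{1/2}+\varepsilon\Big)\ge1-\delta .$$

CDR has the required expansion under the assumptions of Theorem 6 in Anonymous (2026). The margin does not depend on how many policies tie for the optimum.

## 7 Conclusion

To leading order, selection requires a Bernstein bonus only where the Lagrangian and the cost are negatively correlated. Elsewhere, fixed-policy margins for the individual steps suffice.

Limitations: the results are tabular, and we report no experiments. The finite-sample bounds use fixed cell counts and a finite multiplier set. Their remainders depend on $SA$, and the constant $C$ is not computed. Theorem 2 does not let favorable cells offset unfavorable ones. Finally, the guarantees concern feasibility and do not improve worst-case regret. A separate test sample also removes the selection term, at the price of withholding data from the learner.

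## A Proof of Theorem 1: Disjoint Boxes

**Part (a).** Define

$$G_e(t,x)=\mathbb E[f_e(t,X_e)\mathbf 1\{Y_e\ge x\}]+\Gamma(T-t).$$

This function is nonincreasing in both arguments and takes values in $[0,1+\Gamma T]$. Writing $x+$ for the right limit, the interval $I_e(t,x)=[G_e(t,x+),G_e(t,x))$ has length $\mathbb E[f_e(t,X_e)\mathbf 1\{Y_e=x\}]$. Associate with each outcome $y$ the box $\mathcal B(y)=\prod_eI_e(D_e(y),y_e)$. By independence,

$$\mathbb E\prod_ef_e(D_e(Y),X_e)=\sum_y\operatorname{vol}\mathcal B(y).$$

Let $y\ne y'$. After exchanging them if necessary, some coordinate has $y_e>y'_e$ and $t:=D_e(y)\ge t':=D_e(y')$. Then

$$G_e(t,y_e)\le G_e(t',y_e)\le G_e(t',y'_e+),$$

so $I_e(t,y_e)$ and $I_e(t',y'_e)$ are disjoint. The boxes are therefore disjoint subsets of $[0,1+\Gamma T]^m$, which proves (a).

**Part (b).** Let $y\ne y'$ violate Definition 1. In each coordinate where they differ, $D_e$ moves strictly in the opposite direction. So there are nonincreasing maps $\chi_e:[0,T]\to\{y_e,y'_e\}$ with $\chi_e(D_e(y))=y_e$ and $\chi_e(D_e(y'))=y'_e$. Set

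$$f_e(t,X_e)=\frac{\mathbf 1\{Y_e=\chi_e(t)\}}{\mathbb P(Y_e=\chi_e(t))}.$$

The expectation in (2) is $\mathbf 1\{\chi_e(t)\ge x\}$, which is nonincreasing in $t$. Each of the outcomes $y,y'$ contributes exactly one to the expected product. ∎

## B Proof of Theorem 2: The Margin

Condition (2) concerns every upper tail of $Y_e$, whereas we control only a covariance. The following lemma bridges the gap. It uses the multivariate Berry–Esseen theorem (Bentkus, 2003): for i.i.d. centered vectors $\xi_i\in\mathbb R^2$ with identity covariance, the law of $N^{-1/2}\sum_{i\le N}\xi_i$ differs from the standard normal law by at most $C\,\mathbb E\|\xi_1\|^3/\sqrt N$ on every convex set.

**Lemma 7.** *Let $(y_i,\zeta_i)_{i\le N}$ be i.i.d. copies of $(y,\zeta)$. Suppose $\mathbb E\zeta=0$, $\operatorname{Cov}(y,\zeta)\le0$, $|\zeta|\le b$, and $|y-\mathbb Ey|\le k\operatorname{sd}(y)$ with $k\ge1$. Put $b'=b+k\operatorname{sd}(\zeta)$. For every event $E=\{\sum_iy_i\ge x\}$,*

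$$\mathbb E\Big[\mathbf 1_E\sum_i\zeta_i\Big]\le Cb'(1+\log N).$$

*Proof.* If $y$ is constant, the left side is zero. Otherwise standardize $y$ and write $\zeta=\beta y+\eta$, where $\beta=\mathbb E[y\zeta]\le0$. Then $\eta$ is centered and uncorrelated with $y$. Moreover $|\eta|\le b'$ and $\nu:=\operatorname{sd}(\eta)\le b'/k$. Since $\mathbb E[\mathbf 1_E\sum_iy_i]\ge0$, it suffices to bound $\mathbb E[\mathbf 1_E\sum_i\eta_i]$.

If $\nu\sqrt N\le b'$, Cauchy–Schwarz suffices. Otherwise let $R=\sum_i\eta_i/(\nu\sqrt N)$, so that

$$\mathbb E[R\mathbf 1_E]=\int_0^\infty\big[\mathbb P(R>u,E)-\mathbb P(R<-u,E)\big]\,du .$$

The vector $(y,\eta/\nu)$ has identity covariance and third absolute moment at most $2(k+b'/\nu)\le4b'/\nu$. The two events in the integrand correspond to convex sets of equal Gaussian measure. The integrand is therefore at most $Cb'/(\nu\sqrt N)$.

The summands of $R$ are bounded by one, so $\mathbb E\exp(R)\le(1+1/N)^N$. The integrand is thus also at most $\exp(1-u)$. Split the integral at $u=1+\log N$ and multiply by $\nu\sqrt N$. The result is at most $Cb'(1+\log N)+\nu/\sqrt N$. ∎

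**Step 1 (Decomposition).** Subtracting the two Bellman equations and iterating gives

$$c^{\hat\pi}-\hat c^{\hat\pi}=\sum_e\hat d_e\,\hat P_ez_e,\qquad z_e=P_eV_{h+1}^{\hat\pi,c}-V_{h+1}^{\hat\pi,c}. \tag{5}$$

Fix $(\lambda,j,h)$ and condition on the data at all steps other than $h$. Sums now run over the $m\le SA$ sampled cells at step $h$. Define $\omega$ and $\kappa$ using only this step and this $\lambda$, which can only decrease them. If $\omega=0$ the step contributes nothing, so assume $\omega>0$.

The functions $y=\hat V^\lambda_{h+1}$ and $z_e$, and the numbers $\rho_e,\sigma_e,\kappa$, depend only on later steps. The number $\omega$ depends only on earlier steps. All are now fixed.

Put $Y_e=\hat P_ey$. Backward induction makes $\hat\pi_{1:h}$ a function of $Y$ that maximizes $\phi(\pi)+\sum_e\hat d_e^\pi Y_e$, where $\phi(\pi)$ and $\hat d_e^\pi$ do not involve the step-$h$ data. By the argument after Definition 1,

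$$D_e(Y)=u\,\hat d_e/N_e\in[0,u\omega] \tag{6}$$

is a $P_0$-function for each $u>0$.

**Step 2 (Removing the unfavorable component).** Let $\tilde y_e$ be $y$ standardized under $P_e$, or zero if its variance vanishes. Define

$$z'_e=z_e-\rho_e^-\sigma_e\tilde y_e,\qquad B=2\kappa H .$$

Since $P_e[z_e\tilde y_e]=-\rho_e\sigma_e$, we have

$$P_ez'_e=0,\qquad P_e[z'_ey]\le0,\qquad P_e[z_e'^2]\le\sigma_e^2,$$

and $|z'_e|\le B$ on the support of $P_e$.

Apply Bernstein's inequality to $\tilde y_e$ and to $z_e'^2$, whose second moment is at most $B^2\sigma_e^2$. Outside an event of probability $2m\exp(-\iota)$, every cell satisfies

$$\hat P_e\tilde y_e\le\sqrt{\frac{2\iota}{N_e}}+\frac{\kappa\iota}{N_e},\qquad \big(\hat P_e[z_e'^2]\big)^{1/2}\le\sigma_e+B\sqrt{\frac{\iota}{N_e}} .$$

The first bound shows that the removed component contributes at most

$$\sum_e\hat d_e\rho_e^-\sigma_e\sqrt{2\iota/N_e}+\kappa Hm\omega\iota \tag{7}$$

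to (5). The second bound and Minkowski's inequality give

$$\tilde s:=\Big(\sum_e\hat d_e^2\,\hat P_e[z_e'^2]/N_e\Big)^{1/2}\le\mathrm{se}_h+B\omega\sqrt{m\iota}. \tag{8}$$

**Step 3 (Verifying the ordering condition).** Let $X_e=(s'_{e,i})_{i\le N_e}$ be the sample at $e$. For $0\le t\le1/(2B)$, set

$$f_e(t,X_e)=\prod_i\big(1+tz'_e(s'_{e,i})\big).$$

This is the likelihood ratio of i.i.d. sampling from $P_t=(1+tz'_e)P_e$. With $\zeta=z'_e/(1+tz'_e)$,

$$\frac{d}{dt}\mathbb E\big[f_e(t,X_e)\mathbf 1\{Y_e\ge x\}\big]=\mathbb E_t\Big[\mathbf 1\{Y_e\ge x\}\sum_i\zeta(s'_{e,i})\Big].$$

Under $P_t$, the variable $\zeta$ has mean zero and covariance $P_e[z'_ey]\le0$ with $y$. Also $|\zeta|\le2B$ and $\operatorname{sd}_t(\zeta)\le\sqrt2H$. Since $P_t\ge P_e/2$, we have $\operatorname{Var}_t(y)\ge\operatorname{Var}_{P_e}(y)/2$, and hence $|y-\mathbb E_ty|\le3\kappa\operatorname{sd}_t(y)$. Lemma 7 now gives (2) with $\Gamma=C\kappa H(1+\log n)$.

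**Step 4 (Tail bound).** For each $g\in\mathcal G_h$, put

$$g'=g+B\omega\sqrt{m\iota},\qquad u=\min\Big\{\frac{\sqrt{2\ell}}{g'},\frac1{2B\omega}\Big\}.$$

Apply Theorem 1 to (6) with $T=u\omega$, followed by Markov's inequality. Outside an event of probability $K\exp(-\ell)$, for every grid point,

$$\sum_{e,i}\log\big(1+u\hat d_ez'_e(s'_{e,i})/N_e\big)\le\ell+m\Gamma u\omega .$$

Take $g=\overline{\mathrm{se}}_h$, which we may assume finite. Then $\tilde s\le g'$ by (8). Using $\log(1+x)\ge x-x^2/2-|x|^3$ for $|x|\le\frac12$, we get

$$\sum_e\hat d_e\hat P_ez'_e\le\frac\ell u+\frac{ug'^2}2+u^2g'^2B\omega+m\Gamma\omega
\le\sqrt{2\ell}\,g'+4B\omega\ell+m\Gamma\omega .$$

The right side is at most $\sqrt{2\ell}\,\overline{\mathrm{se}}_h+C\kappa Hm\omega\bar\iota$.

The failure probability for this $(\lambda,j,h)$ is at most $K\exp(-\ell)+2SA\exp(-\iota)=\delta/(|\Lambda|JH)$. Take a union bound, add (7), and sum over $h$. ∎

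## C Proof of Theorem 3: The Threshold

Let $g_{sa}$ and $g'_{sa}$ be $\sqrt N$ times the sample means of $x$ and $x'$ at cell $(2,s,a)$. Define $X^\pi=S^{-1}\sum_{s,a}\pi_2(a|s)g_{sa}$, and define $X'^\pi$ likewise. If $q$ is the probability of action 1 at step 1, then $c^\pi=q+\frac12$ and

$$\hat c^\pi=c^\pi+\frac{\rho X^\pi+\sqrt{1-\rho^2}X'^\pi}{4\sqrt N},\qquad \hat v^\pi=\frac{\hat c^\pi}2+\frac1{16}+\frac{X^\pi}{16\sqrt N}. \tag{9}$$

**Near-maximizers of $X$.** For fixed $t$, let

$$F(t)=\max_\pi(X^\pi+tX'^\pi)=\frac1S\sum_s\max_a(g_{sa}+tg'_{sa}).$$

The summands are i.i.d. with second moment at most $A(1+t^2)$. The central limit theorem, uniform integrability and Chebyshev's inequality give $F(t)\xrightarrow{p}M_A\sqrt{1+t^2}$.

Suppose a data-dependent policy has $X^\pi=F(0)-o_p(1)$. For each $t>0$,

$$t|X'^\pi|\le\max\{F(t),F(-t)\}-X^\pi=M_A\big(\sqrt{1+t^2}-1\big)+o_p(1).$$

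Dividing by $t$ and letting $t\downarrow0$ shows that $X'^\pi=o_p(1)$. By (9),

$$\sqrt N(c^\pi-\hat c^\pi)\xrightarrow{p}-\rho M_A/4=(\lambda^*-\lambda^\dagger)M_A. \tag{10}$$

This applies to $\hat\pi_{\lambda^*}$, which maximizes $X^\pi$.

**The constrained maximizer.** Let $\bar\epsilon=\sup_\pi\epsilon^\pi$. The noise term in $\hat c^\pi$ is at most $\sqrt2/4$ in absolute value. So when $\bar\epsilon\le0.1$, we can choose $q\in[0,1]$ to obtain a policy with $X^\pi=F(0)$ and $\hat c^\pi=1-\bar\epsilon$. This policy passes the test, and hence

$$\frac{\hat c^{\check\pi}}2+\frac{X^{\check\pi}}{16\sqrt N}\ge\frac{1-\bar\epsilon}2+\frac{F(0)}{16\sqrt N}.$$

We also have $\hat c^{\check\pi}\le1$ and $X^{\check\pi}\le F(0)$. It follows that $\hat c^{\check\pi}\ge1-\bar\epsilon$ and $X^{\check\pi}\ge F(0)-8\sqrt N\bar\epsilon$. Thus (10) applies to $\check\pi$, and $\sqrt N(\hat c^{\check\pi}-1)=o_p(1)$. ∎

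## D Proof of Theorem 4: A Parity Construction

**Construction.** Write $H=3L+1$, and choose $0<q<\frac12$ and $0<\eta<q^2/(4N)$. There are $L$ blocks of three steps. Block $k$ begins at a decision state with a parity $p\in\{+,-\}$, and the initial parity is $+$.

Action $a\in\{+,-\}$ leads to a detour state $u_k$ with probability $q\mathbf 1\{p=+\}+q^2\mathbf 1\{a=+\}$. Otherwise it leads, through two delay states, to the next block with parity $pa$. The single action at $u_k$ leads to *win* or *lose* with equal probability. Win leads to the next block with parity $-$, and lose leads to an absorbing sink. Only the cells $u_k$ are sampled.

The reward is $\frac12+\eta^k$ at win, $\frac12-\eta^k$ at lose, and $\frac12$ everywhere else. The only cost is $1$ at step $H$, in the state of parity $+$.

**The learned policy.** Let $\xi_k$ be the number of wins minus the number of losses at $u_k$, divided by $N$. Since $N$ is odd, $|\xi_k|\ge1/N$. After subtracting $\frac12$ from every reward, all empirical values from block $k+1$ onward are at most $2\eta^{k+1}$ in absolute value.

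The empirical advantage of action $+$ in block $k$ is therefore within $4\eta^{k+1}$ of $q^2\eta^k\xi_k$. The learner chooses $a_k=\operatorname{sign}\xi_k$ at both parities.

Win has strictly larger empirical reward value than lose. Its cost value $\beta_k$ is nonnegative, while that of lose is zero. Hence $\rho_{u_k}\ge0$.

**The error.** With $t_k=\hat d_{u_k}\beta_k$, equation (5) gives

$$c^{\hat\pi}-\hat c^{\hat\pi}=-\frac12\sum_kt_k\xi_k,\qquad \mathrm{se}_{3k-1}=\frac{t_k}{2\sqrt N}.$$

Let $p_1=+$ and $p_{k+1}=p_ka_k$. As $q\to0$, for each of the finitely many datasets,

$$t_k/q\to\mathbf 1\{p_k=+\}\,\mathbf 1\Big\{\prod_{j>k}a_j=-\Big\}.$$

On the event $p_{L+1}=+$, this limit is the indicator of $I=\{k:p_k=+,\ p_{k+1}=-\}$. Every $k\in I$ has $\xi_k<0$. On that event, provided $I$ is nonempty,

$$\frac{c^{\hat\pi}-\hat c^{\hat\pi}}{\sum_h\mathrm{se}_h}\to\frac1{|I|}\sum_{k\in I}\sqrt N|\xi_k|,\qquad \frac{\sum_h\mathrm{se}_h}{\mathrm{se}}\to\sqrt{|I|}. \tag{11}$$

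The signs $p_2,\dots,p_{L+1}$ are i.i.d. uniform and independent of the $|\xi_k|$. So the event has probability $\frac12$, and $|I|/L\to\frac14$ in probability. The variable $\sqrt N\xi_k$ has second moment one and fourth moment at most three. Hölder's inequality gives $\mathbb E\sqrt N|\xi_k|\ge1/\sqrt3>\frac12$.

By Chebyshev's inequality, for large $L$ and uniformly in $N$, with probability at least $\frac13$ the event holds and the limits in (11) strictly exceed $\frac12$ and $\sqrt H/4$. Choosing $q$ small enough completes the proof. ∎

## E Proof of Corollary 5: Estimating the Signs

Apply Theorem 2 with $\mathcal G_h=\{H2^{-k}:0\le k\le\lceil\log_2n\rceil\}$. Then $\overline{\mathrm{se}}_h\le2\,\mathrm{se}_h+H/n$.

Put $\varepsilon=\sqrt{3\bar\iota/(Np_{\min})}\le\frac12$. By the multiplicative Chernoff bound, with probability at least $1-\delta$ we have $|\hat P_e(s')-P_e(s')|\le\varepsilon P_e(s')$ for all $e,s'$. On this event, for all functions $f,g$,

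$$|(\hat P_e-P_e)f|\le\varepsilon\operatorname{sd}_{P_e}(f),\qquad
|\operatorname{Cov}_{\hat P_e}(f,g)-\operatorname{Cov}_{P_e}(f,g)|\le\tfrac32\varepsilon\operatorname{sd}_{P_e}(f)\operatorname{sd}_{P_e}(g).$$

The first bound and backward induction give $\|\hat V_h^{\pi,c}-V_h^{\pi,c}\|_\infty\le\varepsilon H^2$ for every $\pi$.

By the second bound, a variance vanishes under $\hat P_e$ exactly when it vanishes under $P_e$. For $|f|\le H$ and any $y$, the same bound shows that $\operatorname{sd}(f)$ and $\operatorname{Cov}(y,f)/\operatorname{sd}(y)$ change by at most $C\varepsilon H$ when $P_e$ is replaced by $\hat P_e$. Here $0/0=0$. Both expressions are 1-Lipschitz in $f$ for the supremum norm, so

$$|\hat\sigma_e-\sigma_e|+|\hat\rho_e^-\hat\sigma_e-\rho_e^-\sigma_e|\le C\varepsilon H^2 .$$

Occupancies sum to at most one at each step. The substitutions therefore change the leading terms by at most $C\varepsilon H^3\sqrt{\bar\iota/N}\le CH^3\bar\iota/(N\sqrt{p_{\min}})$. This quantity also absorbs the rounding error. Using $\kappa\le p_{\min}^{-1/2}$ proves the bound, and the claim for mixtures follows by linearity. ∎

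## F Proof of Corollary 6: Transfer to Efficient Estimators

Generate the log from the lists of Section 2.2, and let $n_e$ be the visit counts. Form an auxiliary empirical model from the first $N_e=\lfloor nd_e^{\pi_0}-n^{2/3}\rfloor$ entries of each list. With probability tending to one, $0\le n_e-N_e\le2n^{2/3}$ for all $e$.

**The auxiliary learner.** By consistency, $\hat\pi_\lambda$ is greedy for $V^\lambda$ with probability tending to one. The two assumptions and (4) give $\rho_e^-\sigma_e=o_p(1)$. Also $n\,\mathrm{se}_h^2\le\bar\Sigma_h+o_p(1)$, $\kappa=O(1)$ and $\omega=O(1/n)$.

Apply Theorem 2 with $\Lambda=\{\lambda\}$ and the one-point grids $\mathcal G_h=\{(\bar\Sigma_h^{1/2}+\varepsilon')/\sqrt n\}$. For small $\varepsilon'>0$, this proves the claim for $(\hat\pi_\lambda,\hat c)$ with $\varepsilon/2$ in place of $\varepsilon$.

**The estimates agree.** Fix a deterministic policy and a signal, with value functions $V$. The sample average of the efficient influence function is

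$$\sum_e\frac{d_e^\pi}{nd_e^{\pi_0}}\sum_{i\le n_e}\big(V_{h+1}(s'_{e,i})-P_eV_{h+1}\big).$$

By the identity behind (5), the auxiliary estimation error is the same expression with coefficient $\hat d_e^\pi/N_e$ and upper limit $N_e$. The coefficients differ by $o_p(1/n)$. Kolmogorov's maximal inequality bounds the omitted partial sums by $O_p(n^{1/3})$. So the two estimators differ by $o_p(n^{-1/2})$, simultaneously over the finitely many deterministic policies.

**The selections agree.** With probability tending to one, both $\tilde\pi$ and $\hat\pi_\lambda$ are Lagrangian-optimal from the initial state. Take two optimal deterministic policies $\pi,\pi'$ with different occupancies. Their Lagrangian value functions equal $V^\lambda$ on the states they reach. The difference of their auxiliary Lagrangian estimates, multiplied by $\sqrt n$, is therefore asymptotically normal with variance

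$$\sum_e\frac{(d_e^\pi-d_e^{\pi'})^2}{d_e^{\pi_0}}\operatorname{Var}_{P_e}(V^\lambda_{h+1}).$$

Uniqueness at step $H$ forces the occupancies to differ at an earlier step, so this variance is positive. An $o_p(n^{-1/2})$ perturbation then reverses their order with probability tending to zero.

Hence $\tilde\pi$ and $\hat\pi_\lambda$ have the same occupancy with probability tending to one. They then have the same true cost and, because $\hat P_e\ll P_e$, the same auxiliary cost estimate. The bound transfers to $(\tilde\pi,\tilde c)$. ∎
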